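# Universal Computation and Round-Robin Dynamics in Anonymous Two-Action Games with Linear Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

In a two-action anonymous game with linear utilities, each player compares one number, the count of other players choosing action 1, with one threshold. Fasoulakis et al. [2026] showed that exact Nash equilibria of these games can be computed in polynomial time. We ask what happens when the $n$ players simply take turns best responding in a fixed cyclic order. We show that the population is then a universal computer: $O(L)$ players simulate any fixed Turing machine on $L$ tape cells. Deciding whether play reaches a Nash equilibrium is therefore PSPACE-complete, and reaching even a $1/100$-approximate equilibrium can take $2^{\Omega(n)}$ rounds. Shuffling the order once removes the obstacle to approximate convergence. In every sufficiently large game, a random cyclic order reaches an $\epsilon$-approximate equilibrium within $O(1/\epsilon^2)$ rounds with high probability, and this rate is tight.

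## 1 Introduction

Whether to join a strike, adopt a technology or take the highway is a binary decision that often depends only on how many other people do the same. *Anonymous games* model such decisions, and the simplest of them have two actions and linear utilities. Each player then has a threshold. She is a *maximizer* if she prefers action 1 when the count is above it, and a *minimizer* if she prefers action 1 when the count is below it. This is the threshold model of Granovetter [1978] with anti-conformists added [Grabisch and Li, 2020].

The known results suggest that these games are easy. Fasoulakis et al. [2026] compute an exact equilibrium with $O(n^3)$ arithmetic operations, whereas general two-action anonymous games are PPAD-complete at exponentially small error [Liu, 2026]. They also give a sequential procedure that visits an $\epsilon$-approximate equilibrium within $O(n^{7/2}/\epsilon)$ iterations. In that procedure, players respond to an externally incremented candidate count, and their strategies are reset in every iteration. When players respond to actual play and each mover is drawn at random, large games reach approximate equilibria in $O(n\log n)$ moves [Babichenko, 2013]. Mixed populations can oscillate [Ramazi and Roohi, 2022], but under random activation the fluctuations vanish as the population grows [Aghaeeyan and Ramazi, 2023].

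Hardness results for dynamics concern richer models. Questions about the long-run behavior of best responses are PSPACE-complete in graphical games [Fabrikant and Papadimitriou, 2008] and in anonymous games with general payoffs [Mirrokni and Skopalik, 2009]. Similar results hold for Boolean networks with fixed update schedules [Barrett et al., 2006, Goles et al., 2016]. These reductions write a machine into an interaction graph or into payoff tables. Our games offer neither, since everyone watches the same counter and reacts to it monotonically.

Fixed and random playing orders can behave very differently in unstructured games [Heinrich et al., 2021]. This leads to a question that, to our knowledge, has not been considered:

*How complex can play be when maximizers and minimizers take turns responding to the actual count? Does the answer depend on the order of the turns?*

**Our contributions.** We show that such a population can perform any computation that fits in its memory, up to a constant factor in space.

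**Theorem 1** (Informal; Formal Version in Theorem 3). *In two-action linear anonymous games, it is PSPACE-complete to decide whether round-robin best responses reach an exact Nash equilibrium or never reach a $1/100$-approximate one. Convergence can take $2^{\Omega(n)}$ rounds. Both statements hold even if all maximizers move before all minimizers.*

There are only $2^n$ profiles, so the exponent is optimal up to a constant. Both player types and the taking of turns are needed: with one type, or with simultaneous moves, play can be predicted in polynomial time (Section 4). Our second result shows that hard orders are rare.

**Theorem 2** (Informal; Formal Version in Theorem 4). *Fix $\epsilon>0$ and draw the cyclic order uniformly at random, once. With probability $1-e^{-\Omega(n)}$, play reaches an $\epsilon$-approximate equilibrium within $5/\epsilon^2+1$ rounds from every initial profile. Some games need $\Omega(1/\epsilon^2)$ rounds.*

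**Technical Overview.** We record the count at one position of the order, round after round, as a sequence. A player who chooses 1 raises the count now. Her choice is subtracted again at her next turn, so she moves one unit between consecutive terms of the sequence. If the count cycles through three widely separated levels, a player's threshold selects the rounds in which she reacts to small deviations from these levels. Groups of players then implement arithmetic operations on the deviations (Lemma 1), from which we build an arbitrary local rule and a long delay (Lemma 2). Four further groups make the three-level cycle sustain itself (Lemma 3).

Under a random order, the count in a large game follows the delay equation $\mu'(t)=h(\mu(t))-h(\mu(t-1))$, studied for smooth $h$ by Cooke and Yorke [1973]. Here $h$ may be discontinuous. We bound $\int(\mu')^2$ with an energy functional of a kind that is classical for delay equations [Levin and Nohel, 1964]. A random-walk representation of one solution gives the matching lower bound.

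## 2 Preliminaries

**Notation.** A *half-integer* is an element of $\mathbb Z+\frac12$. For a function $\sigma$ on a finite set, $\|\sigma\|=\max|\sigma|$. We write $\mathbf 1[\cdot]$ for an indicator.

**Linear Anonymous Games.** There are $n$ players with actions $\{0,1\}$. If $c$ other players choose 1, player $i$ receives $u_i(s,c)$ for action $s$. This utility is affine in $c$ and lies in $[0,1]$ for $c\in[0,n-1]$. Following Fasoulakis et al. [2026], we write
$$u_i(1,c)-u_i(0,c)=a_i(c-\tau_i)$$
and assume $a_i\ne0$. Player $i$ has *threshold* $\tau_i$. She is a maximizer if $a_i>0$ and a minimizer if $a_i<0$. The normalization gives $|a_i|\le 2/(n-1)$.

In our constructions we specify only types and thresholds. A maximizer receives $c/n$ for action 1 and $\tau_i/n$ for action 0, and a minimizer receives the reverse. Thus $|a_i|=1/n$.

**Nash Equilibrium.** A player's *regret* is the most she can gain by deviating. A profile is an *$\epsilon$-approximate Nash equilibrium* if all regrets are at most $\epsilon$, and a *Nash equilibrium* if all are zero. It is *strict* if every deviation is a loss.

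**Round-Robin Dynamics.** Players are numbered in their order of play.

> **Algorithm 1: Round-robin best response**
> **Input:** a pure profile $\boldsymbol s(-1)$.
> **for** $r=0,1,2,\dots$ and, within round $r$, **for** $i=1,\dots,n$ **do**
> choose a best response $s_i(r)$ to $C_i(r)=\sum_{j<i}s_j(r)+\sum_{j>i}s_j(r-1)$.

An indifferent player keeps her action. Let $S_i(r)$ be the total number of players on action 1 after the first $i$ moves of round $r$. Then
$$C_i(r)=S_{i-1}(r)-s_i(r-1),\qquad S_i(r)=C_i(r)+s_i(r),\tag{1}$$
and $S_0(r+1)=S_n(r)$.

## 3 PSPACE-completeness via operations on the count

We first study what a list of players does to a given sequence of counts, ignoring the condition $S_0(r+1)=S_n(r)$. Thresholds are arbitrary half-integers for now, and will be shifted into $(0,n-1)$ at the end.

**Definition 1** (Streams). *A* stream *is a map $\mathbb Z\to\mathbb Z$. A list of $m$ players* carries *the stream $S_0$ to the stream $S_m$ if there are actions $s_i(r)$, for all $r\in\mathbb Z$, such that (1) holds and each $s_i(r)$ is the best response to $C_i(r)$.*

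Concatenating lists composes this relation. If $N(r)$ members of the list play 1 in round $r$, then
$$S_m(r)=S_0(r)+N(r)-N(r-1).\tag{2}$$

The *phase* of round $r$ is $r\bmod 3$. Our streams have the form $B+v$. The *baseline* $B=(B_0,B_1,B_2)$ is a stream of period 3, and the *signal* $v$ is small compared with the gaps between the entries of $B$.

### 3.1 What a group of players can compute

**Definition 2** (Transfers). *Let $p$ be a phase, $D\subset\mathbb Z$ a finite set, and $\sigma:D\to\mathbb Z$. The* transfer *$(p,\sigma)$ applies to signals $v$ whose entries in phase $p$ lie in $D$. For every round $r$ of phase $p$, it subtracts $\sigma(v(r))$ from $v(r)$ and adds this amount to $v(r+1)$. The transfer is*

- expanding *if $\sigma$ is nonincreasing;*
- contracting *if the amount sent, $\sigma(u)$, and the amount kept, $u-\sigma(u)$, are both nondecreasing in $u$.*

For example, sending the whole entry is contracting. We call this *flushing* phase $p$. Maximizers implement expanding transfers, and minimizers implement contracting ones.

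**Lemma 1** (Implementing a transfer). *Let $(p,\sigma)$ be expanding (respectively, contracting), with $D\subseteq[-R,R]$, and let $m=\max\sigma-\min\sigma$. Suppose the entries of $B$ differ pairwise by more than $2R+3m$. Then there are a baseline $B'$ and a list of $m$ maximizers (respectively, minimizers) with the following properties.*

1. *Whenever $|v|\le R$ and the transfer turns $v$ into $v'$, the list carries $B+v$ to $B'+v'$.*
2. *The entries of $B'-B$ sum to zero and have absolute value at most $3\|\sigma\|$. They depend only on the transfer and on the relative order of $B_0,B_1,B_2$.*
3. *All thresholds are within $R+2m$ of $B_p$.*

The proofs for this section are in Appendix A.

Each transfer is monotone in the entry it reads, but a few of them compute an arbitrary function. Fix an alphabet $Q=\{0,\dots,q-1\}$ with $q\ge2$, a rule $g:Q^2\to Q$, and an integer $L\ge1$. Put
$$A=q^2,\qquad \Lambda=5q^4+6Lq^2.$$
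For $x\in Q^{\mathbb Z}$, define $y_t=g(x_{t-1},x_t)$ and $z_t=qx_t-x_{t-1}$. We encode $x$ by the signal $v^x$ with
$$\big(v^x(3t),\,v^x(3t+1),\,v^x(3t+2)\big)=\big(z_t,\;0,\;-(q-1)x_t\big).$$
Table 1 shows five transfers that extract $y_t$ and erase everything else.

| Step | Phase | Amount sent | $v(3t)$ | $v(3t+1)$ | $v(3t+2)$ |
|---|---|---|---|---|---|
| input | | | $z$ | $0$ | $-(q-1)x$ |
| 1 | 0 | $-Az$ | $(A+1)z$ | $-Az$ | $-(q-1)x$ |
| 2 | 1 | $Az+qx-qy$ | $(A+1)z$ | $-2Az-qx+qy$ | $Az+x-qy$ |
| 3 | 2 | $x$ | $Az+qx$ | $-2Az-qx+qy$ | $Az-qy$ |
| 4 | 1 | $-Az$ | $Az+qx$ | $-Az-qx+qy$ | $-qy$ |
| 5 | 0 | $Az+qx$ | $0$ | $qy$ | $-qy$ |

*Table 1: The signal after each transfer. Here $x,y,z$ stand for $x_t,y_t,z_t$.*

Repeated flushing then delays the result.

**Lemma 2** (Update and delay). *There are two expanding transfers followed by $6L+1$ contracting transfers that, for every $x\in Q^{\mathbb Z}$, turn $v^x$ into the signal $r\mapsto v^y(r+1-3L)$. The sum of $\|\sigma\|$ over these transfers is at most $\Lambda$, and all signals along the way are bounded by $\Lambda$.*

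### 3.2 The construction

The *circuit* is the list of at most $2\Lambda$ players that Lemma 1 provides for these transfers, on widely separated baselines with $B_1<B_0<B_2$. It changes the baseline by a vector $(d_0,d_1,d_2)$ with sum zero and $|d_j|\le3\Lambda$. This vector does not depend on the exact baseline.

The count at the end of one round is the count at the start of the next. The full list must therefore turn its input baseline $(B_0,B_1,B_2)$ into $(B_1,B_2,B_0)$. Let $K=100\Lambda$. Table 2 achieves this with four blocks of identical players, whom we call *clock players*.

| Group | Members | Threshold | Phases with action 1 | Baseline afterwards |
|---|---|---|---|---|
| input | | | | $(K,0,-K)$ |
| block 1 | $2K$ maximizers | $(K+1)/2$ | 0 | $(3K,-2K,-K)$ |
| block 2 | $5K$ maximizers | $(-3K+1)/2$ | 0, 2 | $(3K,-7K,4K)$ |
| block 3 | $3K+d_0$ maximizers | $(7K+1)/2$ | 2 | $(-d_0,-7K,7K+d_0)$ |
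| circuit | maximizers, then minimizers | from Lemma 1 | depends on $x$ | $(0,-7K+d_1,7K-d_1)$ |
| block 4 | $6K-d_1$ minimizers | $(-K+1)/2$ | 1 | $(0,-K,K)$ |

*Table 2: The clock and the circuit, in their order of play.*

**Lemma 3** (Clock). *Let $B=(K,0,-K)$. For every $x\in Q^{\mathbb Z}$, the list in Table 2 carries $B+v^x$ to*
$$r\mapsto B(r+1)+v^y(r+1-3L).$$
*The clock players act as in the table, and at their turns they see counts at distance at least $48\Lambda$ from their thresholds. All thresholds have absolute value at most $7K+11\Lambda$.*

Feeding the output back to the input makes the population compute the recurrence
$$x_t=g(x_{t-L-1},x_{t-L}),\qquad t\ge0.\tag{3}$$
A last large block of maximizers ends the oscillation when a designated symbol appears.

**Lemma 4** (Simulation). *Given $g$, $L$, symbols $x_{-L-1},\dots,x_{-1}$ and $q_0\in\{1,\dots,q-1\}$, let $t^*\le\infty$ be the first $t\ge0$ at which (3) gives $x_t\ge q_0$. In time $\mathrm{poly}(q,L)$ one can construct a game with $n\le3400\Lambda$ players and an initial profile such that:*

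1. *all maximizers precede all minimizers, and all thresholds are half-integers in $(0,n-1)$;*
2. *if $t^*<\infty$, round $3t^*$ ends in a strict Nash equilibrium;*
3. *no profile visited in a round $r\le3t^*-2$ is a $1/100$-approximate equilibrium.*

Recurrence (3) can list the successive configurations of a Turing machine, which gives our main result.

**Theorem 3.** *Given a two-action linear anonymous game and an initial profile, it is PSPACE-complete to decide whether Algorithm 1 reaches a Nash equilibrium. Hardness holds even if all maximizers precede all minimizers, no ties occur, and the run either reaches a strict equilibrium or never visits a $1/100$-approximate one. Moreover, for infinitely many $n$, some such run reaches an equilibrium but visits no $1/100$-approximate equilibrium in its first $2^{\Omega(n)}$ rounds.*

## 4 Connection to min-max optimization

Fasoulakis et al. [2026] observe that maximizers seek to increase, and minimizers to decrease, the function
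$$\Phi(\boldsymbol s)=\sum_{i<j}s_is_j-\sum_i\tau_is_i,\qquad \boldsymbol s\in[0,1]^n.$$
The first-order stationary points of this min-max problem are the Nash equilibria. In the order of Theorem 3, a round is one sweep of exact coordinate ascent followed by one sweep of exact coordinate descent.

**Corollary 1.** *It is PSPACE-hard to decide whether alternating coordinate ascent and descent on a quadratic over $[0,1]^n$ reaches a stationary point, even when the Hessian is $\mathbf 1\mathbf 1^\top-I$.*

**Remark 1** (Both types and turns are needed). Suppose all players have the same type. We may clip the thresholds to $[-\frac12,n-\frac12]$ and replace each non-integer $\tau_i$ by $\lfloor\tau_i\rfloor+\frac12$ without changing play. Every switch then moves $\Phi$ by at least $\frac12$ in the same direction, so there are $O(n^2)$ switches.

Suppose instead that all players move simultaneously and no threshold is an integer. A player's new action depends on her old one only if the total count equals $\lceil\tau_i\rceil$. In that case a minimizer keeps her action and a maximizer flips hers. The next profile is thus determined by the current count, the last different count (or the initial profile, if there is none), and the parity of the time since then. Hence only $O(n^2)$ profiles are visited.

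## 5 Round-robin dynamics in a random order

For a set $I$ of players and $u\in\mathbb R$, define
$$F_I(u)=\tfrac1n\,\#\{\text{maximizers } i\in I:\tau_i\le un\},\qquad G_I(u)=\tfrac1n\,\#\{\text{minimizers } i\in I:\tau_i\ge un\}.$$

**Definition 3** (Balanced order). *An order is $\delta$-balanced if, for every set $I$ of consecutive players and every $u$,*
$$\big|F_I(u)-\tfrac{|I|}{n}F_{[n]}(u)\big|\le\delta\quad\text{and}\quad\big|G_I(u)-\tfrac{|I|}{n}G_{[n]}(u)\big|\le\delta.$$

**Observation 1.** *A uniformly random order is $\delta$-balanced with probability at least $1-2n^3e^{-2\delta^2n}$.*

The following game gives our lower bound.

**Example 1.** *Let $w=4\epsilon$ and $t_0=(1-w)/2$. There are $n$ minimizers, whose thresholds are $nt_0+jw$ for $j=1,\dots,n$, in some order. Play starts from the all-0 profile.*

Call a round *$\epsilon$-bad* if it does not end in an $\epsilon$-approximate equilibrium.

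**Theorem 4.** *For every $\epsilon>0$ and $T\in\mathbb N$ there is a $\delta>0$ such that the following hold whenever $n\ge1/\delta$ and the order is $\delta$-balanced.*

*(a) In every game and from every initial profile, at most $5/\epsilon^2$ of any $T$ consecutive rounds are $\epsilon$-bad.*

*(b) If $\epsilon\le1/80$ and $T\le1/(16000\epsilon^2)$, the first $T$ rounds in Example 1 are all $\epsilon$-bad.*

Taking $T=\lfloor5/\epsilon^2\rfloor+1$ in (a) gives the upper bound of Theorem 2. Larger values of $T$ show that the long-run fraction of bad rounds tends to zero as $n$ grows. Some lower bound on $n$ is necessary, since matching pennies belongs to the class. Our proof, given in Appendix B, uses compactness and does not give an explicit $\delta$.

## 6 Conclusion

Two-action linear anonymous games have equilibria that are easy to compute, yet their players can carry out arbitrary space-bounded computations by taking turns. In a large game, one shuffle of the order brings the worst-case time to approximate equilibrium down to $\Theta(1/\epsilon^2)$ rounds. Our hard instances use a designed initial profile and are not sorted by threshold within each type. We leave open the complexity of sorted orders, and whether $\delta$ in Theorem 4 can be taken polynomial in $\epsilon/T$.

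## A Omitted proofs from Section 3

*Proof of Lemma 1.* We prescribe the actions first, and then choose thresholds that make them best responses. Put $\rho=\sigma-\min\sigma$.

- In a round $r$ of phase $p$, player $k\in\{1,\dots,m\}$ plays $\mathbf 1[\rho(v(r))<k]$.
- In a round of phase $j\ne p$, everyone plays $e_j$. Here $e_j=\mathbf 1[B_j>B_p]$ for maximizers and $e_j=\mathbf 1[B_j<B_p]$ for minimizers.

In a round of phase $p$ with $v(r)=u$, player $k$ sees
$$C_k(r)=B_p-ke_{p-1}+w_k(u),\qquad w_k(u)=u+\max\{k-1-\rho(u),0\}.$$
Take any $u,u'\in D$ with $\rho(u)<k\le\rho(u')$. She must play 1 at $u$ and 0 at $u'$, and $w_k(u')=u'$.

If the transfer is expanding, then $u>u'$, so $w_k(u)\ge u>w_k(u')$. If it is contracting, then $u<u'$, so
$$w_k(u)=u-\rho(u)+k-1\le u'-\rho(u')+k-1<w_k(u').$$
In both cases a half-integer $\theta_k$ with $|\theta_k|\le R+m$ separates the two sets of values of $w_k$, in the direction required by her type. Set
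$$\tau_k=B_p-ke_{p-1}+\theta_k.$$
She then best responds in phase $p$, and property 3 holds.

In a phase $j\neq p$ she sees a count within $R+m$ of $B_j$. Since $|B_j-B_p|>2R+3m$, her best response is $e_j$.

Finally, let $\beta_p=\max\sigma$ and $\beta_j=me_j$ for $j\ne p$. The number of members playing 1 is
$$N(r)=\beta_{r\bmod3}-\sigma(v(r))\,\mathbf 1[r\equiv p].$$
By (2), the output is $B'+v'$ with $B'_j=B_j+\beta_j-\beta_{j-1}$. Since $m\le2\|\sigma\|$, this proves properties 1 and 2. □

*Proof of Lemma 2.* For each transfer, let $D$ be the set of values that its entry can take as $x$ varies.

The integer $z=z_t$ determines $x_t=\lceil z/q\rceil$, then $x_{t-1}$, and then $y_t$. As functions of $z$, the symbol $x_t$ is nondecreasing, and $Az-qy_t$ is strictly increasing because $A>q(q-1)$. Every entry read in Table 1 is therefore strictly monotone in $z$, so each amount sent is a function of the entry read.

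In steps 1 and 2, the entry and the amount sent vary in opposite directions, so these transfers are expanding. In steps 3, 4 and 5, the amounts sent and kept both vary weakly in the same direction as the entry, so these are contracting. The rows follow by addition. In step 3, round $3t$ receives $x_{t-1}$ from round $3t-1$, and we use $z_t+x_{t-1}=qx_t$.

Suppose now that for all $t$ the signal equals $(qy_t,-qy_t,0)$ on rounds $3t+\ell,\,3t+\ell+1,\,3t+\ell+2$. After step 5 this holds with $\ell=1$. Flushing phase $\ell+1$ gives $(qy_t,0,-qy_t)$. Flushing phase $\ell$ then gives $(0,qy_t,-qy_t)$, which is the same pattern with $\ell$ increased by one. After $3L-2$ such pairs of flushes, $\ell=3L-1$.

Flush phase $\ell+1$ once more. Then apply the contracting transfer $\sigma(u)=u/q$ in phase $\ell+2$, which sends $-y_t$. On the three rounds starting at $3t+3L-1$, the result is
$$\big(qy_t-y_{t-1},\;0,\;-(q-1)y_t\big),$$
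as claimed.

The first five transfers have $\|\sigma\|\le q^4$, and the other $6L-2$ have $\|\sigma\|\le q^2$. All entries are at most $2q^4$ in absolute value. □

*Proof of Lemma 3.* Let the clock players act as in Table 2. By (2), each block leaves the signal unchanged and changes the baseline as shown.

By (1), the count seen by a member of a block is within 1 of a number between the block's input and output in that round. It is therefore within $\Lambda+1$ of the following baseline ranges.

| Block | Phase 0 | Phase 1 | Phase 2 | Threshold minus $\frac12$ |
|---|---|---|---|---|
| 1 | $[K,3K]$ | $[-2K,0]$ | $-K$ | $K/2$ |
| 2 | $3K$ | $[-7K,-2K]$ | $[-K,4K]$ | $-3K/2$ |
| 3 | $[-d_0,3K]$ | $-7K$ | $[4K,7K+d_0]$ | $7K/2$ |
| 4 | $0$ | $[-7K+d_1,-K]$ | $[K,7K-d_1]$ | $-K/2$ |

Each range is at distance at least $K/2$ from the last column, on the side required by the prescribed action. So all clock players best respond, with margin at least $K/2-\Lambda-\frac32\ge48\Lambda$.

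Inside the circuit, each baseline entry stays within $6\Lambda$ of the corresponding entry of $(0,-7K,7K)$. The order $B_1<B_0<B_2$ is preserved, and all gaps exceed $8\Lambda$. Thus Lemma 1 applies to every transfer with $R=\Lambda$ and $m\le2\Lambda$. Its thresholds are within $5\Lambda$ of a baseline entry, which gives the bound $7K+11\Lambda$. Lemma 2 gives the output signal, and the output baseline $(0,-K,K)$ is $r\mapsto B(r+1)$. □

*Proof of Lemma 4.* Set $x_t=0$ for $t<-L-1$, and let $S=B+v^x$ with $B=(K,0,-K)$. By (3), $x_t=y_{t-L}$ for all $t\ge0$. The values $v^x(r)$ for $r\ge1$ involve only these symbols. Hence the output stream of Lemma 3 equals $S(r+1)$ in every round $r\ge0$.

**The game.** Place two more groups before the list of Table 2.

- First come $16K$ *stopping* maximizers, with threshold $K+q(q_0-1)+\frac12$ and initial action 0.
- Next come $K$ *idle* maximizers, with threshold $\frac12$ and initial action 1. They see one another, so they always play 1.

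Everyone else starts with the action that Lemma 3 assigns to her in round $-1$. These actions are given explicitly by the preceding proofs.

Let $\omega$ be the initial number of players on action 1, minus $S(0)$. Add $\omega$ to all thresholds except those of the idle players.

Round $-1$ has phase 2. So the players initially on action 1 are the idle players, blocks 2 and 3, and at most $2\Lambda$ circuit players. Since $S(0)=K+z_0$, we get $|\omega-8K|\le6\Lambda$. The shifted thresholds therefore lie in
$$[K-17\Lambda,\;15K+17\Lambda]\subset(0,16K-1).$$
Also $16K\le n\le33K+8\Lambda\le3400\Lambda$. This proves property 1.

**The run.** Suppose the stopping players have so far played only 0. We claim that each round $r$ starts with count $S(r)+\omega$ and that the list plays the actions of Lemma 3. The starting count is correct for $r=0$ by the choice of $\omega$. If it is correct in round $r$, then (1) and the uniqueness of best responses force the prescribed actions one by one, since counts and thresholds are shifted equally. The round ends with count $S(r+1)+\omega$, which completes the induction.

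In phases 1 and 2 we have $S(r)\le0$, so the stopping players stay at 0. In round $3t$ we have $S(3t)=K+z_t$, and $z_t>q(q_0-1)$ holds exactly when $x_t\ge q_0$. They therefore stay at 0 until round $3t^*$.

In that round the first stopping player switches to 1, and each later one sees a higher count and follows. From then on every player sees at least $16K-1$, which exceeds all thresholds. The round ends with all maximizers on 1 and all minimizers on 0. This is a strict equilibrium, proving property 2.

**The regret.** Consider a profile visited in a round $r\le3t^*-2$. Some clock player switches in every round before $3t^*$, so the next switch by a clock player occurs by round $r+1$. Until then only circuit players change their actions. The count that this clock player faces now is thus within $2\Lambda$ of the count at which she will switch. By Lemma 3, it is at least $46\Lambda$ from her threshold, on the side where her current action is worse. Her regret is at least $46\Lambda/n>1/100$, proving property 3. □

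*Proof of Theorem 3.* The profile at the end of a round determines the rest of the run. Simulating $2^n$ rounds therefore decides the problem in polynomial space.

For hardness, fix a deterministic one-tape Turing machine that decides a PSPACE-complete language in polynomial space. Given an input, write its configurations as words of a common length $2L+1$, polynomial in the input length. The state is attached to the scanned cell, and the first and last cells are blank and never visited. A halting configuration repeats forever.

Concatenate the successive configurations into a sequence $(\gamma_j)$. The initial configuration occupies positions $-2L-1,\dots,-1$, and $\gamma_{-2L-2}$ is blank. A cell's next content depends only on itself and its two neighbors, so for a fixed function $\lambda$,
$$\gamma_j=\lambda(\gamma_{j-2L-2},\gamma_{j-2L-1},\gamma_{j-2L}),\qquad j\ge0.$$
The pairs $x_t=(\gamma_{2t},\gamma_{2t+1})$ then satisfy (3) with
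$$g\big((a,b),(c,d)\big)=\big(\lambda(a,b,c),\lambda(b,c,d)\big).$$
Number the pairs so that those containing the accepting state are $q_0,\dots,q-1$. Then $t^*<\infty$ exactly when the machine accepts, and Lemma 4 gives the reduction. Since $q$ is constant, $n=O(L)$.

For the last claim, use a machine that increments a binary counter on $\Theta(L)$ cells and accepts on overflow. Then $t^*=2^{\Omega(L)}=2^{\Omega(n)}$. □

## B Omitted proofs from Section 5

*Proof of Observation 1.* In a uniform sample of size $m\le n$, drawn without replacement, the number of marked items deviates from its mean by more than $\delta n$ with probability at most $2e^{-2\delta^2n^2/m}\le2e^{-2\delta^2n}$ [Hoeffding, 1963]. There are at most $n^2$ intervals of positions. As $u$ varies, the conditions defining $F$ and $G$ mark at most $n$ distinct nonempty sets of players in total. A union bound finishes the proof. □

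Both parts of Theorem 4 use a limit of runs. Fix $T$, and consider a sequence of runs with $n\to\infty$ and $\delta_n$-balanced orders, where $\delta_n\to0$. Define $\alpha_n$ on $[-1,T)$ and $\mu_n$ on $[0,T]$ by
$$\alpha_n(t)=s_i(r)\ \text{ for } t\in\big[r+\tfrac{i-1}n,\,r+\tfrac in\big),\qquad \mu_n(t)=\int_{t-1}^t\alpha_n.$$
Then $\mu_n$ is 1-Lipschitz and $\mu_n(r+i/n)=S_i(r)/n$.

By the Banach–Alaoglu, Arzelà–Ascoli and Helly theorems, we may pass to a subsequence along which:

- $\alpha_n\to\alpha$ weak-$*$ in $L^\infty$, with $0\le\alpha\le1$;
- $\mu_n\to\mu$ uniformly;
- $F_{[n]}\to F$ and $G_{[n]}\to G$ pointwise, with $F$ and $G$ monotone.

In particular $\mu(t)=\int_{t-1}^t\alpha$, so
$$\mu'(t)=\alpha(t)-\alpha(t-1)\quad\text{almost everywhere}.\tag{4}$$
Let $h=F+G$, which takes values in $[0,1]$. Let $J$ be the countable set of points where $F$ or $G$ is discontinuous.

**Lemma B.1.** *For almost every $t\in[0,T]$ with $\mu(t)\notin J$, we have $\alpha(t)=h(\mu(t))$.*

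*Proof.* Let $t$ be a non-integer Lebesgue point of $\alpha$ with $u=\mu(t)\notin J$. For small $\eta>0$, the players moving during $[t,t+\eta]$ form a consecutive set $I$ with $|I|/n\to\eta$. For large $n$, each of them sees a count strictly between $(u-2\eta)n$ and $(u+2\eta)n$.

The number of them who play 1, divided by $n$, is therefore at least $F_I(u-2\eta)+G_I(u+2\eta)$ and at most $F_I(u+2\eta)+G_I(u-2\eta)$. Using balance and passing to the limit,
$$F(u-2\eta)+G(u+2\eta)\le\frac1\eta\int_t^{t+\eta}\alpha\le F(u+2\eta)+G(u-2\eta).$$
Now let $\eta\to0$. □

**Lemma B.2.** $\int_0^T(\mu')^2\le5/4$.

*Proof.* Put $\bar\alpha=\alpha-\frac12$ and $H(u)=\int_0^u(h-\frac12)$. The function $H$ is $\frac12$-Lipschitz.

We claim that $(H\circ\mu)'=\bar\alpha\,\mu'$ almost everywhere. Where $\mu(t)\notin J$, this follows from the chain rule and Lemma B.1. The derivative of a Lipschitz function vanishes almost everywhere on each of its level sets. Since $J$ is countable, both sides vanish at almost every $t$ with $\mu(t)\in J$.

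By (4), $2\bar\alpha(t)\mu'(t)=\mu'(t)^2+\bar\alpha(t)^2-\bar\alpha(t-1)^2$. Integrating,
$$\int_0^T(\mu')^2=2H(\mu(T))-2H(\mu(0))+\int_{-1}^0\bar\alpha^2-\int_{T-1}^T\bar\alpha^2\le1+\frac14.\qquad□$$

*Proof of Theorem 4(a).* The initial profile is arbitrary, so it suffices to treat rounds $0,\dots,T-1$. If no $\delta$ works, there is a sequence of runs as above in which the same set of more than $5/\epsilon^2$ rounds is bad.

Player $i$ best responds at her turn. Her regret at the end of round $r$ is thus at most
$$|a_i|\,|S_n(r)-S_i(r)|\le\frac{2n}{n-1}\,\big|\mu_n(r+1)-\mu_n(r+i/n)\big|.$$
For each bad round $r$, the limit $\mu$ therefore varies by at least $\epsilon/2$ on $[r,r+1]$. By Cauchy–Schwarz, $\int_r^{r+1}(\mu')^2\ge\epsilon^2/4$. Summing over the bad rounds contradicts Lemma B.2. □

*Proof of Theorem 4(b).* If no $\delta$ works, there is a sequence of runs of Example 1 as above in which some fixed round $r<T$ is not bad. Here $w\le1/20$ and $100Tw^2\le1/10$.

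**The limit.** We have $F=0$. The function $h=G$ equals 1 up to $t_0$, decreases linearly to 0 on $[t_0,t_0+w]$, and vanishes afterwards. By Lemma B.1 we may take $\alpha=h\circ\mu$ on $[0,T]$. Also $\alpha=0$ on $[-1,0)$ and $\mu(0)=0$. Since $h$ is Lipschitz, (4) has a unique solution on each successive unit interval.

On $[0,t_0]$ the solution is $\mu(t)=t$, $\alpha(t)=1$. For $t\ge t_0$ it is given by
$$w\alpha'(t)=\alpha(t-1)-\alpha(t),\qquad \mu(t)=t_0+w(1-\alpha(t)),\tag{5}$$
provided that the solution $\alpha$ of (5) stays in $[0,1]$. To check this, let $\tilde\alpha$ equal $\alpha$ from $t_0-1$ onwards and equal 1 before $t_0-1$. Solving the linear equation (5) gives
$$\alpha(t)=\mathbb E\,\tilde\alpha(t-1-wE),\qquad t\ge t_0,\tag{6}$$
where $E$ is exponential with mean 1. Each value is thus an average of values at least one time unit earlier, and lies in $[0,1]$ by induction.

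**Persistent oscillation.** Let $X_k=t-k-w(E_1+\dots+E_k)$, with independent copies $E_j$ of $E$. Let $\nu$ be the first $k\ge0$ with $X_k\le t_0$. Iterating (6) gives $\alpha(t)=\mathbb E\,\tilde\alpha(X_\nu)$.

All steps have length at least 1, so $X_k\in(t_0-1,t_0]$ implies $\nu=k$. The function $\tilde\alpha$ equals 1 on $[0,t_0]$ and 0 on $(t_0-1,0)$, where $0.475\le t_0<0.5$. The variable $X_k$ has mean $t-k(1+w)$ and variance $kw^2$. For $k\le T$, Chebyshev's inequality with deviation $1/10$ yields
$$\alpha(t)\ge0.9\ \text{ if } \big|t-k(1+w)-\tfrac14\big|\le\tfrac18,\qquad \alpha(t)\le0.1\ \text{ if } \big|t-k(1+w)+\tfrac14\big|\le\tfrac18.$$
In each of these two families of intervals, the gaps have length $\frac34+w<1$. So $(r,r+1)$ meets an interval of each family, with $k\le r+1\le T$.

**A player with large regret.** Suppose $\mu(r+1)\ge t_0+w/2$. Choose $t\in(r,r+1)$ with $\alpha(t)\ge0.9$, so that $\mu(t)\le t_0+0.1w$. By balance, for large $n$ some player who moves in round $r$ within time $w/20$ of $t$ has
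$$\tau_i/n\in[t_0+0.16w,\;t_0+0.2w].$$
She sees a count of at most $(t_0+0.15w+o(1))n$ and plays 1. At the end of the round her regret is at least $0.3w-o(1)>\epsilon$.

If instead $\mu(r+1)<t_0+w/2$, choose $t$ with $\alpha(t)\le0.1$ and a player moving near $t$ with $\tau_i/n\in[t_0+0.8w,\,t_0+0.84w]$. She plays 0, and the same regret bound holds. In both cases round $r$ is bad for large $n$, a contradiction. □
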